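\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{\mathbb{G}}
\def\bE{\mathbf{E}}
\def\rT{\mathrm{T}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cov{\mathbf{cov}}
\def\sn{{|\!|\!|}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\LARGE\bf A direct proof of optimality for the anisotropy-based filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimax filtering for a stable linear discrete time invariant system whose noise-to-observation feedthrough matrix has full row rank. The disturbance is stationary Gaussian, and only a bound on its mean anisotropy is known. Vladimirov showed that a stabilizing solution of two coupled Riccati equations, when there is one, yields an optimal estimator at an explicitly given anisotropy level, and he computed the optimal cost. We give a short self-contained proof of this theorem. One equation is read as an energy balance, and the inequality $\ln t\le t-1$ then identifies the worst disturbance. The other says that the estimation error is orthogonal to the residuals, and the Pythagorean theorem then identifies the best estimator. No result on anisotropic norms, Kalman filtering or Riccati equations is used. Under the same hypotheses, the argument also shows that the optimal transfer function is unique.
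\end{abstract}

\section{Introduction}

Anisotropy-based filtering is a game between a designer and an opponent. The designer chooses a causal filter which estimates one output of a linear discrete time invariant (LDTI) system from another. The opponent chooses a stationary Gaussian disturbance whose mean anisotropy, a measure of its deviation from isotropic white noise, is at most $a$. The designer pays the ratio of the root-mean-square values of the error and the disturbance. The largest ratio available to the opponent is the $a$-anisotropic norm of the error operator.

Our subject is the main result of Vladimirov \cite[Theorem~1]{V}. It applies to a stable system whose noise-to-observation feedthrough matrix has full row rank. It states that a stabilizing solution of two coupled discrete time algebraic Riccati equations (DAREs) gives an optimal estimator, with formulas for the level $a$ and for the cost. We prove this statement in full. As in \cite{V}, solvability of the equations is a hypothesis.

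The anisotropic norm goes back to \cite{VKS95}, and the saddle-point approach of \cite{V} follows the treatment of the control problem in \cite{VKS96b}. Later work includes convex criteria for norm bounds \cite{TKT} and suboptimal filters \cite{Timin}. The only earlier proof of the optimality theorem that we know is the original one, which has two parts. The worst-case disturbance is imported from the theory of the anisotropic norm in \cite{VKS96a,DVKS}. The best reply to it is constructed as a Kalman filter with twice the state dimension of the system. Its gains are identified through uniqueness of the stabilizing solution of a DARE, and a state reduction lemma then shows that it equals the proposed estimator.

We keep the saddle point of \cite{V} but check it directly. The imported theory is replaced by the energy balance (\ref{energy}) and the one-line estimate (\ref{key}). The doubled filter, the uniqueness theorem and the state reduction are replaced by the two orthogonality relations (\ref{normal}). Beyond second moment calculations, we need only $\ln t\le t-1$ and the mean value property of harmonic functions.

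The individual devices are classical. The energy balance is a dissipation identity in the sense of Willems \cite{Willems}. It is equivalent to the inner property remarked on in \cite[Section~6]{V}, where it is applied to the worst-case disturbance; we apply it to all disturbances. The estimate (\ref{key}) expresses nonnegativity of a Gaussian relative entropy rate, which is how Choi and Cover \cite{CC} proved Burg's maximum entropy theorem. For relative entropy in minimax filtering, see also \cite{LN}. The orthogonality argument belongs to the innovations approach of Kailath \cite{Kailath}.

Sections~\ref{prelim} and~\ref{problem} contain the definitions, and Section~\ref{pair} describes the candidate saddle point. Its two halves are verified in Sections~\ref{noise} and~\ref{estimator}, independently of each other. Section~\ref{final} states the theorem and completes its proof.

\section{Mean anisotropy and the anisotropic norm}
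\label{prelim}

Let $V=(v_k)_{k\in\Z}$ be a sequence of independent standard Gaussian vectors in $\R^m$. A causal LDTI system with real impulse response $(g_k)_{k\ge0}$ is identified with its transfer function $G(z)=\sum_{k\ge0}g_kz^k$, analytic for $|z|<1$. We write $H_2$, $H_\infty$ for the Hardy spaces of this disc and $\langle\cdot\rangle$ for the average over the unit circle. For $G\in H_2$, the stationary sequence $W=GV$ has spectral density $GG^*$, and
$$
  \bE|w_k|^2=\|G\|_2^2=\langle\Tr GG^*\rangle .
$$
The \emph{mean anisotropy} of a nonzero $G\in H_2^{m\times m}$ and the \emph{$a$-anisotropic norm} of $\Delta\in H_\infty^{r\times m}$ are
\begin{equation}\label{defs}
  \overline A(G):=-\frac12\Big\langle\ln\det\frac{mGG^*}{\|G\|_2^2}\Big\rangle,
  \qquad
  \sn\Delta\sn_a:=\sup_{G\in\G_a}\frac{\|\Delta G\|_2}{\|G\|_2},
\end{equation}
where $\G_a:=\{G:\overline A(G)\le a\}$. Multiplying $G$ by a positive number changes neither $\overline A(G)$ nor the ratio in (\ref{defs}).

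Summing $\ln t\le t-1$ over the eigenvalues of a Hermitian matrix $\Omega\succeq0$ of order $m$ gives
\begin{equation}\label{log}
  \ln\det\Omega\le\Tr\Omega-m,
  \qquad\text{with equality only if }\Omega=I_m .
\end{equation}
In particular, $\overline A(G)$ is well defined and lies in $[0,+\infty]$.

\section{The optimal filtering problem}
\label{problem}

The system has state $x_k\in\R^n$, disturbance $w_k\in\R^m$, observation $y_k\in\R^p$ and unknown output $z_k\in\R^r$, related by
\begin{equation}\label{plant}
  x_{k+1}=Ax_k+Bw_k,\qquad
  y_k=Cx_k+Dw_k,\qquad
  z_k=\Phi x_k+\Psi w_k .
\end{equation}
Throughout, the spectral radius of $A$ satisfies $\rho(A)<1$, the matrix $D$ has full row rank, and all recursions are taken in their stationary regime. Let $F_1$ and $F_2$ be the transfer functions from $W$ to $Y$ and to $Z$.

An \emph{estimator} is a causal LDTI system $E$ with input $Y$, not necessarily finite-dimensional.\footnote{Analyticity of $E$ in the open disc is no restriction. If the convolution defining $EY$ converges in mean square for $W=V$, then the impulse response of $E$ is bounded, because $\cov(y_k)\succeq DD^\rT\succ0$.} Its error is $Z-EY=\Delta(E)W$, where
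$$
  \Delta(E):=F_2-EF_1 .
$$
The estimator is \emph{admissible} if $\Delta(E)\in H_\infty^{r\times m}$. The \emph{$a$-anisotropic optimal filtering problem} is to minimize $\sn\Delta(E)\sn_a$ over admissible $E$.

\section{Candidate estimator and noise shaping filter}
\label{pair}

Fix $K\in\R^{n\times p}$, $M\in\R^{r\times p}$, $L\in\R^{m\times n}$ and a symmetric $S\in\R^{m\times m}$. Put
$$
  \cA:=A-KC,\quad \cB:=B-KD,\quad \cC:=\Phi-MC,\quad \cD:=\Psi-MD,
$$
and assume from now on that
\begin{equation}\label{stab}
  \rho(\cA)<1,\qquad \rho(\cA+\cB L)<1,\qquad S\succ0 .
\end{equation}
The candidate estimator $E_*$, with \emph{residuals} $e_k:=y_k-C\wh x_k$, is
\begin{equation}\label{Estar}
  \wh x_{k+1}=A\wh x_k+Ke_k,\qquad \wh z_k=\Phi\wh x_k+Me_k .
\end{equation}
By subtraction from (\ref{plant}), the errors $\wt x_k:=x_k-\wh x_k$ and $\wt z_k:=z_k-\wh z_k$ obey
\begin{equation}\label{err}
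  \wt x_{k+1}=\cA\wt x_k+\cB w_k,\qquad
  \wt z_k=\cC\wt x_k+\cD w_k,\qquad
  e_k=C\wt x_k+Dw_k .
\end{equation}
Thus $\Delta_*:=\Delta(E_*)$ is stable and $E_*$ is admissible.

The candidate shaping filter $G_*:V\mapsto W$ is obtained by closing (\ref{err}) with the feedback
\begin{equation}\label{Gstar}
  w_k=L\wt x_k+S^{1/2}v_k .
\end{equation}
It has state matrix $\cA+\cB L$. Its inverse sends $W$ to the sequence $S^{-1/2}(w_k-L\wt x_k)$ and has state matrix $\cA$. By (\ref{stab}), both $G_*$ and $G_*^{-1}$ are analytic in a neighbourhood of the closed disc, so $\ln|\det G_*|^2$ is harmonic there. As $G_*(0)=S^{1/2}$, the mean value property gives $\langle\ln\det G_*G_*^*\rangle=\ln\det S$. We set
\begin{equation}\label{level}
  \tau:=\|G_*\|_2^2,\qquad
  a:=\overline A(G_*)=-\frac12\ln\det\frac{mS}{\tau}.
\end{equation}

\section{Worst-case property of the shaping filter}
\label{noise}

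The first DARE involves a number $q\ge0$ and a real symmetric matrix $Q$:
\begin{equation}\label{dare1}
\begin{aligned}
  Q&=\cA^\rT Q\cA+q\,\cC^\rT\cC+L^\rT S^{-1}L,\\
  S&=(I_m-\cB^\rT Q\cB-q\,\cD^\rT\cD)^{-1},\\
  L&=S(\cB^\rT Q\cA+q\,\cD^\rT\cC).
\end{aligned}
\end{equation}

\begin{lemma}\label{worst}
If (\ref{stab}) and (\ref{dare1}) hold, then $\sn\Delta_*\sn_a^2=\|\Delta_*G_*\|_2^2/\tau$. For $q>0$, this number equals $(1-m/\tau)/q$. For $q=0$, it equals $\|\Delta_*\|_2^2/m$, and $a=0$.
\end{lemma}

\begin{proof}
Along any trajectory of (\ref{err}),
$$
  |w_k|^2-q|\wt z_k|^2+\wt x_k^\rT Q\wt x_k-\wt x_{k+1}^\rT Q\wt x_{k+1}
  =|S^{-1/2}(w_k-L\wt x_k)|^2 .
$$
Indeed, both sides are quadratic forms in $(\wt x_k,w_k)$, and the three equations (\ref{dare1}) equate their blocks. Take expectations with $W=GV$ for any $G\in H_2^{m\times m}$. The terms containing $Q$ cancel by stationarity, leaving
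\begin{equation}\label{energy}
  \|G\|_2^2-q\|\Delta_*G\|_2^2=\|G_*^{-1}G\|_2^2 .
\end{equation}
In particular, $q\|\Delta_*G_*\|_2^2=\tau-m$.

Now let $G\in\G_a$, scaled so that $\|G\|_2^2=\tau$, and put $U:=G_*^{-1}G$. By (\ref{energy}), (\ref{log}) and (\ref{defs}), in this order,
\begin{equation}\label{key}
\begin{aligned}
  q\big(\|\Delta_*G_*\|_2^2-\|\Delta_*G\|_2^2\big)
  &=\langle\Tr UU^*-m\rangle\\
  &\ge\langle\ln\det UU^*\rangle
  =2\big(a-\overline A(G)\big)\ge0 .
\end{aligned}
\end{equation}
Since $G_*\in\G_a$, this proves the lemma for $q>0$.

If $q=0$, then $\tau=m$ and equality holds throughout (\ref{key}). By (\ref{log}), $UU^*=I_m$ almost everywhere, so every scaled $G\in\G_a$ has the same spectral density as $G_*$. One such $G$ is $I_m$. Hence this density is $I_m$, which gives $a=0$ and $\|\Delta_*G\|_2=\|\Delta_*\|_2$ for all these $G$.
\end{proof}

\section{Weighted $H_2$-optimality of the estimator}
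\label{estimator}

The second DARE, with its two gain equations, involves a real symmetric matrix $P\succeq0$:
\begin{equation}\label{dare2}
\begin{aligned}
  P&=(A+BL)P(A+BL)^\rT+BSB^\rT-KTK^\rT,\\
  T&:=(C+DL)P(C+DL)^\rT+DSD^\rT,\\
  K&=\big((A+BL)P(C+DL)^\rT+BSD^\rT\big)T^{-1},\\
  M&=\big((\Phi+\Psi L)P(C+DL)^\rT+\Psi SD^\rT\big)T^{-1}.
\end{aligned}
\end{equation}
Here $T\succ0$, since $S\succ0$ and $D$ has full row rank.

\begin{lemma}\label{best}
If (\ref{stab}) and (\ref{dare2}) hold, then $\tau=\Tr(LPL^\rT+S)$, and every admissible $E\ne E_*$ satisfies $\|\Delta(E)G_*\|_2>\|\Delta_*G_*\|_2$.
\end{lemma}

\begin{proof}
Let $W=G_*V$, so that (\ref{Gstar}) holds, and put
$$
  s_k:=\begin{bmatrix}\wt x_k\\ w_k\end{bmatrix},
  \qquad
  \Sigma:=\begin{bmatrix}P&PL^\rT\\ LP&LPL^\rT+S\end{bmatrix}.
$$
Then $T=[C\ \ D]\,\Sigma\,[C\ \ D]^\rT$, and the equations for $K$ and $M$ read
\begin{equation}\label{normal}
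  [\cA\ \ \cB]\,\Sigma\,[C\ \ D]^\rT=0,
  \qquad
  [\cC\ \ \cD]\,\Sigma\,[C\ \ D]^\rT=0 .
\end{equation}
The equation for $P$ is $P=[A\ \ B]\,\Sigma\,[A\ \ B]^\rT-KTK^\rT$. On substituting $[A\ \ B]=[\cA\ \ \cB]+K[C\ \ D]$ and using (\ref{normal}), it becomes
$$
  P=[\cA\ \ \cB]\,\Sigma\,[\cA\ \ \cB]^\rT
   =(\cA+\cB L)P(\cA+\cB L)^\rT+\cB S\cB^\rT .
$$
As $v_k$ is independent of $\wt x_k$, the matrix $\cov(\wt x_k)$ solves the same Lyapunov equation. The solution is unique because $\rho(\cA+\cB L)<1$. Hence $\cov(\wt x_k)=P$ and $\cov(s_k)=\Sigma$, which gives the formula for $\tau=\bE|w_k|^2$.

In view of (\ref{err}), the relations (\ref{normal}) now say that $\wt x_{j+1}$ and $\wt z_j$ are uncorrelated with $e_j$. For $k>j$, the vector $s_k$ is a linear function of $\wt x_{j+1},v_{j+1},\dots,v_k$, so it too is uncorrelated with $e_j$. Therefore the residuals are white with covariance $T$, and
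\begin{equation}\label{orth}
  \cov(\wt z_k,e_j)=0\qquad\text{for all } j\le k .
\end{equation}

Let $E$ be admissible. By (\ref{Estar}), $Y$ is obtained from the residuals by the stable filter $\Gamma(z):=I_p+zC(I_n-zA)^{-1}K$. Writing $N$ for the stable rational transfer function from $V$ to the residuals, we have $F_1G_*=\Gamma N$, and so
\begin{equation}\label{split}
  \Delta(E)G_*=\Delta_*G_*+JN,\qquad J:=(E_*-E)\Gamma .
\end{equation}
The function $J$ is analytic in the disc, and it is bounded. Indeed, $JN$ is bounded by (\ref{split}), while whiteness gives $NN^*=T\succ0$ on the unit circle, so that $N$ has the bounded right inverse $N^*(NN^*)^{-1}$ near the circle.

Thus the error of $E$ at time $k$ is $\wt z_k$ plus a mean square convergent linear series in $e_k,e_{k-1},\dots$. The two summands are orthogonal by (\ref{orth}), whence
$$
  \|\Delta(E)G_*\|_2^2=\|\Delta_*G_*\|_2^2+\|JT^{1/2}\|_2^2 .
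$$
Since $\Gamma(0)=I_p$, the last term vanishes only for $E=E_*$.
\end{proof}

\section{The $a$-anisotropic optimal estimator}
\label{final}

\begin{theorem}\label{main}
Let the system (\ref{plant}) have $\rho(A)<1$ and $D$ of full row rank. Suppose that $K,M,S,L$ satisfy (\ref{stab}), and that (\ref{dare1}) and (\ref{dare2}) hold for some $q\ge0$, $Q=Q^\rT$ and $P\succeq0$. Then the estimator $E_*$ in (\ref{Estar}) solves the $a$-anisotropic optimal filtering problem at the level
$$
  a=-\frac12\ln\det\frac{mS}{\Tr(LPL^\rT+S)},
$$
and no other transfer function does. For $q>0$, the optimal cost is
\begin{equation}\label{cost}
  \sn\Delta_*\sn_a=\sqrt{\frac1q\Big(1-\frac{m}{\Tr(LPL^\rT+S)}\Big)} .
\end{equation}
For $q=0$, the level is $a=0$ and the optimal cost is $\|\Delta_*\|_2/\sqrt m$.
\end{theorem}

\begin{proof}
Let $a$ be given by (\ref{level}), so that $G_*\in\G_a$. For any admissible $E\ne E_*$, Lemmas~\ref{best} and~\ref{worst} give
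$$
  \sn\Delta(E)\sn_a
  \ge\frac{\|\Delta(E)G_*\|_2}{\sqrt\tau}
  >\frac{\|\Delta_*G_*\|_2}{\sqrt\tau}
  =\sn\Delta_*\sn_a .
$$
The formulas follow on substituting $\tau=\Tr(LPL^\rT+S)$ into (\ref{level}) and Lemma~\ref{worst}.
\end{proof}

Theorem~\ref{main} contains \cite[Theorem~1]{V}. In the notation of that paper, $E_*=E_{K,M}$ and $G_*=G_{K,S,L}$, and the conditions $K\in\mathbb K$, $L\in\mathbb L_K$, $S\in\mathbb S$ are (\ref{stab}). The four fixed-point equations assumed there provide, by definition, positive semi-definite solutions $Q$ and $P$ of (\ref{dare1}) and (\ref{dare2}). We did not need to invoke $Q\succeq0$ or the further hypothesis $q<\|\Delta_*\|_\infty^{-2}$. Finally, \cite{V} allows $q=0$, where (\ref{cost}) takes the form $0/0$; the last sentence of Theorem~\ref{main} supplies the value in that case.

\end{document}
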